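# On Stationary Policies and the Price of Boundary Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2019) analyzed Fitted Q-Iteration (FQI) under assumptions that do not depend on where the agent-environment boundary is drawn. The resulting sample complexity is quartic in the horizon $H$. Under the classical assumptions this is a defect of FQI, since another algorithm learns a stationary policy from quadratically many samples. We show that under the boundary-invariant assumptions no algorithm can do so. For every $m\le H$, the minimax sample complexity of learning a policy with $m$ memory states scales as $H^4/m^2$, even though a stationary greedy policy is exactly optimal in our hard instances. For sufficiently large function classes, the bound is tight in all parameters up to universal constants. It rests on the fact that the boundary-invariant Bellman operator need not have a fixed point.

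## 1 Introduction

Guarantees for batch reinforcement learning (RL) usually require that the data cover the state space and that the function class $\mathcal F$ be closed under the Bellman update. Both conditions refer to individual states, so they can change when a pre-processing step is moved from the agent to the environment. Jiang (2019) replaced them with weaker *boundary-invariant* conditions and stated the same guarantee for FQI. With horizon $H$ and coverage constant $C$, a loss of $\varepsilon H$ is achieved with $O(CH^4\log|\mathcal F|/\varepsilon^2)$ samples.

Does boundary invariance then come for free?

The classical theory has since improved. Xie and Jiang (2020) showed that a minimax algorithm learns a stationary policy with $H^2$ in place of $H^4$. Xi and Xie (2026) proved that $H^2$ is optimal and that FQI itself can need $H^4$. Another way to improve FQI is to cycle through its last $m$ greedy policies (Scherrer and Lesner, 2012), and Lesner and Scherrer (2013) showed that the analysis of that scheme is tight under adversarial errors. Among these results, every lower bound beyond $H^2$ concerns a particular algorithm. Under the classical assumptions, memory does not improve the minimax rate.

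We show that under the boundary-invariant assumptions, the larger bounds apply to **every** algorithm (Section 4).

| Assumptions | Learners | Horizon dependence | Source |
|---|---|---|---|
| Classical | FQI, last iterate | $H^4$ | Chen and Jiang (2019); Xi and Xie (2026) |
| Classical | All, with or without memory | $H^2$ | Xie and Jiang (2020); Xi and Xie (2026) |
| Boundary-invariant | All with stationary output | $H^4$ | This paper |
| Boundary-invariant | All with $m\le H$ memory states | $H^4/m^2$ | This paper |

Jiang's guarantee therefore cannot be improved for stationary policies, and cycling through the FQI iterates is an optimal use of limited memory. As preparation, Section 3 shows that the fixed-point theorem behind that guarantee is false as stated, and gives a version of the guarantee that does not need it.

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with rewards in $[0,1]$, discount factor $\gamma$, horizon $H=1/(1-\gamma)$, and initial distribution $d_0$. The value of a policy is $v^\pi=\mathbb E[\sum_{t\ge1}\gamma^{t-1}r_t]$, and $\mathcal T$ is the Bellman optimality operator.

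**Value-function Approximation.** The learner has a class $\mathcal F\subset(\mathcal S\times\mathcal A\to[0,H])$ with $|\mathcal F|\le N$, where $N\ge2$. Define
$$V_f(s)=\max_a f(s,a),\qquad \pi_{f,f'}(s)=\arg\max_a\max\{f(s,a),f'(s,a)\},\qquad \pi_f=\pi_{f,f}.$$
Ties are broken by an arbitrary fixed order on $\mathcal A$. Let $\Pi=\{\pi_{f,f'}:f,f'\in\mathcal F\}$. A distribution is *admissible* if it is the law of some $(s_t,a_t)$ under a sequence of policies from $\Pi$. We compete with $v^\circ$, the supremum of the values of such sequences.

The dataset $D$ has $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. Let $\mathcal L_D(f';f)$ be the empirical mean of $(f'(s,a)-r-\gamma V_f(s'))^2$, and let $\mathcal L_\mu(f';f)$ be its expectation. Write $\|f\|_\nu^2=\mathbb E_\nu[f^2]$. FQI (Ernst et al., 2005) starts from any $f_0\in\mathcal F$ and computes $f_j=\arg\min_{f\in\mathcal F}\mathcal L_D(f;f_{j-1})$.

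**Boundary-Invariant Assumptions.** The following are Assumptions 7 and 8 of Jiang (2019).

**Assumption 1.** $\|f-f'\|_\nu^2\le C\|f-f'\|_\mu^2$ for all $f,f'\in\mathcal F$ and all admissible $\nu$.

**Assumption 2.** For each $f\in\mathcal F$ there is $\mathcal Bf\in\mathcal F$ such that
$$\mathbb E_\nu[\mathcal Bf]=\mathbb E_\nu[r+\gamma V_f(s')]\quad\text{for all admissible }\nu,\tag{1}$$
$$\mathcal L_\mu(f';f)-\mathcal L_\mu(\mathcal Bf;f)=\|f'-\mathcal Bf\|_\mu^2\quad\text{for all }f'\in\mathcal F.\tag{2}$$

Their classical counterparts, which imply them, are *concentrability* ($\nu\le C\mu$ pointwise for all admissible $\nu$) and *completeness* ($\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$).

**Policies with Memory.** An *$m$-state policy* consists of stationary stochastic policies $\pi^1,\dots,\pi^m$ and a switching rule. The rule selects $z_t\in[m]$ from the history before $s_t$, possibly at random, and then $a_t\sim\pi^{z_t}(s_t)$. The policies $\pi^z$ may use the full state and need not be related to $\mathcal F$. This includes every finite-state controller with $m$ states, and $m=1$ gives the stationary policies.

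**Signed Convention.** Our examples use rewards in $[-1,1]$ and functions with values in $[-H,H]$. The maps $r\mapsto(1+r)/2$ and $f\mapsto(H+f)/2$ restore the ranges above, preserve both assumptions, and halve all losses.

## 3 Case Study: FQI without a Fixed Point

### 3.1 A Minimal Example

The minimax algorithm searches for an approximate fixed point of the Bellman update. Theorem 6 of Jiang (2019) asserts that some $f^\star\in\mathcal F$ has $\|\mathcal Bf^\star-f^\star\|_\nu=0$ for all admissible $\nu$, which suggests that the $H^2$ rate should carry over. The following example shows that no such $f^\star$ need exist.

There is one action and all rewards are zero. The process starts at $(1,x)$ for a uniform sign $x$, moves to $(2,x)$, and then enters an absorbing state. Let $\mu=d_0$ and $\mathcal F=\{f_+,f_-\}$, where
$$f_\pm(1,x)=\pm\gamma x,\qquad f_\pm(2,x)=\mp x,$$
and both functions vanish at the absorbing state.

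Assumption 1 holds with $C=\gamma^{-2}$, and both sides of (1) are always zero. On the support of $\mu$ we have $\mathcal Tf_\pm=f_\mp$, so (2) holds exactly when $\mathcal Bf_\pm=f_\mp$. Hence $\|\mathcal Bf-f\|_\mu=2\gamma$ for both functions.

The gap in the original argument is in its contraction lemma (Lemma 7), whose proof applies (2) under an admissible $\nu$ although (2) is assumed only under $\mu$.

### 3.2 The Guarantee Survives

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $f_0,\dots,f_k\in\mathcal F$ satisfy $\|f_j-\mathcal Bf_{j-1}\|_\mu^2\le\epsilon$ for $1\le j\le k$. For $1\le m\le k$, let $\hat\pi$ repeat the sequence $\pi_{f_k},\pi_{f_{k-1}},\dots,\pi_{f_{k-m+1}}$. Then*
$$v^\circ-v^{\hat\pi}\le\frac{2H(\sqrt{C\epsilon}+\gamma^k)}{1-\gamma^m}.$$

For $m=1$ this is the bound in Jiang's Theorem 8, with $v^\circ$ as the benchmark. The proof (Appendix B) applies the argument of Scherrer and Lesner (2012) to state distributions in place of states. It uses only average Bellman errors, as in Jiang et al. (2017) and Xie and Jiang (2020).

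## 4 A Lower Bound for All Learners

### 4.1 Main Result

**Theorem 2.** *There is a universal constant $c_0>0$ such that the following holds. Let $H\ge64$, $C\ge64$, $N\ge H^8$ and $n\ge1$. There is a family of MDPs with common $\mathcal S,\mathcal A,d_0,\mu$ and $\mathcal F$, where $|\mathcal F|\le N$, with these properties.*

1. *In each MDP, Assumptions 1 and 2 hold, $\mu$ is admissible, and some $\pi_f$ with $f\in\mathcal F$ has the highest value among all policies.*
2. *For each integer $1\le m\le H$ and each learner that outputs an $m$-state policy $\hat\pi$, some MDP in the family has*
$$\mathbb E[v^\circ-v^{\hat\pi}]\ge c_0\,\frac Hm\,\min\Big\{1,\;H^2\sqrt{\frac{C\log N}{n}}\Big\}.$$

*The learner may be randomized and may know the family.*

**Corollary 3.** *For these ranges of $H,C,N,m$ and for $0<\varepsilon<c_0/m$, the minimax number of samples needed to learn an $m$-state policy with expected loss at most $\varepsilon H$ under Assumptions 1 and 2 is*
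$$\Theta\Big(\frac{CH^4\log N}{m^2\varepsilon^2}\Big).$$
*It is attained by cycling through the last $m$ greedy policies of FQI.*

### 4.2 Comparison to the Classical Assumptions

When $\mu$ is admissible, the extra cost arises only if both classical assumptions are relaxed.

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold, together with one of the following conditions.*

*(a) Some $f\in\mathcal F$ has $\|\mathcal Bf-f\|_\mu=0$, as is the case under completeness.*

*(b) Concentrability holds and $\mu$ is a mixture of admissible distributions.*

*Then there is a learner that outputs a stationary policy with expected loss $O(H^2\sqrt{C\log N/n})$.*

Part (a) is essentially the result of Xie and Jiang (2020). Part (b) uses the fact that all functions on a cycle of $\mathcal B$ have the same greedy policy on admissible distributions. Both parts are proved in Appendix B.

### 4.3 The Construction

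The unknown parameter is an index $\sigma\in[K]$. An agent that knows $\sigma$ pays nothing. Any other agent must maintain a stock of goods, which is free if its actions follow a cyclic order. Each departure from that order costs about $\eta H$, where $\eta$ is the statistical error, and an $m$-state policy departs from it once in every $O(m)$ steps. The total loss is of order $\eta H^2/m$.

The scale $\eta H$ comes from a familiar source: postponing such a cost by one step saves only $\eta$ (Bertsekas and Tsitsiklis, 1996, Example 6.4). The main difficulty is that one small class must be *exactly* closed under $K$ different operators $\mathcal B$. Their outputs must be statistically indistinguishable, while their iterates must lead to very different policies. We place the policies on a tree of depth $\Theta(H)$ and let each operator move by one edge.

Set
$$J=\lfloor H/4\rfloor,\qquad L=2\lfloor H\rfloor+2,\qquad K=\lfloor\sqrt N/H\rfloor,\qquad \lambda=\frac1{2H},$$
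$$\eta=\min\Big\{\frac1{3H},\ \frac H{2000}\sqrt{\frac{C\log N}n}\Big\},\qquad \alpha=\frac{200\eta}{\sqrt C},\qquad \beta=\frac{2\alpha}H.$$

**Actions.** Take a tree with a center and $K$ legs, each a path of $J$ further vertices. The far end of leg $\tau$ is *tip $\tau$*. An action $a=(p_a,i_a)$ consists of a vertex, its *position*, and a *phase* in $\mathbb Z_L$.

Let $p^\tau$ be the neighbor of $p$ in the direction of tip $\tau$, with $p^\tau=p$ at that tip. Define $a^\tau=(p_a^\tau,i_a-1)$. Let $h(p)\in\{0,\dots,2J\}$ be the distance from $p$ to tip $\sigma$, so that $h(p^\sigma)=(h(p)-1)_+$.

**Hidden Dynamics.** The set of goods is $G=\{*\}\cup\mathbb Z_L$, with the convention $*+1=*$. Action $a$ demands the amount
$$k_g(a)=h(p_a)\,\mathbf 1[g\in\{*,i_a\}]$$
of good $g$. A *stage* $j$ alternates between 0 and 1. The active goods are $G_0=\{*\}$ at stage 0 and $G_1=G$ at stage 1.

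The hidden state is $w=(\ell,b)$. Here $\ell\in\{1,\dots,2J\}^G$ is the stock, and $b$ is the previous position or a start symbol $\bot$. Let $\mathcal W$ be the set of hidden states. The initial hidden state $w_0$ has $\ell\equiv2J$ and $b=\bot$.

After action $a$, put $\tilde\ell_g=k_g(a)$ for $g\in G_j$ and $\tilde\ell_g=\ell_g$ otherwise. The next hidden state is
$$w'=(\ell',p_a),\qquad \ell'_{g+1}=\min\{\tilde\ell_g+1,\,2J\}.$$

To define rewards, let
$$\psi(k,l)=H(\gamma^{-k}-\gamma^{-l})_+,\qquad
\theta_p(b)=\begin{cases}0&b=\bot,\\ h(b)/H&b=p^\sigma,\\ -h(p)/H&\text{otherwise.}\end{cases}$$
The reward is $\eta\rho_j(w,a)$, where
$$\rho_j(w,a)=-\sum_{g\in G_j}\psi(k_g(a),\ell_g)+\theta_{p_a}(b)-\gamma h(p_a)/H.$$
We call the sum the *shortfall*. The last two terms serve only to remove ties.

For an action $c$, define a potential and a gap:
$$U_c(w)=-\sum_{g\in G}\psi(k_g(c),\ell_g)+\theta_{p_c}(b),\qquad
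\Gamma_c(j,w,a)=U_{c^\sigma}(w)-\rho_j(w,a)-\gamma U_c(w').$$
At stage $j$, write $a\equiv a'$ if the two actions have the same position and the same demands on $G_j$. At stage 0 this means only that $p_a=p_{a'}$, a condition that does not involve $\sigma$.

**Lemma 5.** *We always have $0\le\Gamma_c\le3H+2$. If $a\equiv c^\sigma$ then $\Gamma_c=0$, and otherwise $\Gamma_c\ge\lambda$. If $a\equiv c^\tau$ for some $\tau\in[K]$, then $\Gamma_c\le10$.*

Thus the Bellman update of $U_c$ is exactly $U_{c^\sigma}$, and the maximizing action does not depend on the hidden state. A step toward a wrong tip is nearly as good.

**Observed States.** We conceal $w$ by random labels, a standard device in lower bounds (see, e.g., Foster et al., 2022). Identify $\mathcal W$ with a cyclic group, and choose an integer $n_0$ with $H|\mathcal W|(L+1)e^{-n_0/8}\le1/4$. The MDPs $M_{\sigma,\kappa}$ are indexed by $\sigma\in[K]$ and a function $\kappa:[n_0]\to\mathcal W$.

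At each time $t\ge3$, draw fresh independent fair bits $\xi_1,\xi_2$ and a uniform $u\in[n_0]$. The state displays $(j,\xi_1,\xi_2,u)$ and the following information.

- If $(\xi_1,\xi_2)\ne(0,0)$, it displays $w$ and $\sigma$.
- Otherwise the state is *masked*. It displays $w+\kappa(u)$, and it displays $\sigma$ only when $j=1$.

Given $\kappa$, the state determines $(j,w)$, so the process is a fully observed MDP. The common state space also contains states that display an index other than $\sigma$. These are unreachable and follow the same dynamics.

**The First Two Steps.** The initial state is a uniform sign vector
$$X=(x,x',x'')\in\{\pm1\}^K\times\{\pm1\}^L\times\{\pm1\}^K.$$
The second state is $(X,\omega)$, where $\omega\in\{\pm1\}$ has conditional mean $\beta x''_\sigma$. In these two steps, actions have no effect and rewards are zero. The hidden process starts at time 3, at stage 0 and in state $w_0$.

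The data distribution $\mu$ is $d_0$ paired with the first action in the tie-breaking order.

**The Function Class.** For an action $c$ whose position is at depth $q$ on leg $\tau$, let $\phi_c(X)=qx_\tau+Hx'_{i_c}$. The first term is zero at the center. The class is $\mathcal F=\{f_{c,\tau}:c\in\mathcal A,\ \tau\in[K]\}$. At the first two steps,
$$f_{c,\tau}(X,a)=\alpha\big(\phi_c(X)+x''_\tau\big),\qquad
f_{c,\tau}((X,\omega),a)=\frac{\alpha\phi_{c^\tau}(X)+H\omega/2}{\gamma}.$$
At later states,
$$f_{c,\tau}(s,a)=\eta\Big[2\xi_1U_{c^\tau}(w)-\mathbf 1[a\not\equiv c^\tau]\Big(\lambda+2\xi_2\big(\Gamma_c(j,w,a)-\lambda\big)_+\Big)\Big].\tag{3}$$
Formula (3) needs $w$ and $\sigma$ only when the state displays them, and it uses the displayed values. Hence $\mathcal F$ does not depend on $(\sigma,\kappa)$.

The two bits have different roles. Policies in $\Pi$ can react to $\xi_1$ but not to $\xi_2$, which is what makes (1) hold for every admissible distribution.

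### 4.4 Analysis

Theorem 2 follows from three further lemmas. All proofs are in Appendix A.

**Lemma 6.** *Each $M_{\sigma,\kappa}$ obeys the signed convention and satisfies Assumptions 1 and 2, with $\mathcal Bf_{c,\tau}=f_{c^\tau,\sigma}$. Moreover, $|\mathcal F|\le N$, $\mu$ is admissible, and the optimal value is $0$ and is attained by some $\pi_f$.*

Call an $m$-state policy *uninformed* in $M_{\sigma,\kappa}$ if there is a set $\Phi$ of at most $m$ phases with the following property. For every $z\in[m]$ and $w\in\mathcal W$, if $s$ is drawn given $(j,w)$ and $a\sim\pi^z(s)$, then

- **(U0)** at stage 0, $\Pr[h(p_a)\ge J]\ge1/16$;
- **(U1)** at stage 1, $\Pr[i_a\ne i]\ge1/16$ for every $i\notin\Phi$.

**Lemma 7.** *Let $m\le H$, and let $\sigma$ and $\kappa$ be independent and uniform. The $m$-state output of any learner is uninformed with probability at least $1/4$.*

**Lemma 8.** *For $m\le H$, an uninformed $m$-state policy has value at most $-\eta H^2/(60000\,m)$.*

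## 5 Further Discussions

### 5.1 Stationarity Depends on the Boundary

A counter modulo $m$ can be regarded as part of the agent or as part of the environment. If it is added to the state and $\mathcal F$ ignores it, Assumptions 1 and 2 are unaffected, and the periodic policy of Theorem 1 becomes stationary. On our family, moving a counter modulo $\lfloor H\rfloor$ across the boundary therefore reduces the sample complexity of stationary policies by a factor of order $H^2$.

### 5.2 Memory and Partial Observability

Memory and time dependence are known to help in partially observable problems (Singh et al., 1994), and Kutay et al. (2026) give lower bounds for finite-memory controllers in that setting. There, a good small controller may not exist. In Theorem 2 an optimal stationary policy exists and is greedy for a member of $\mathcal F$, so memory serves only as a substitute for data.

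### 5.3 Admissible Data and State Resetting

Jiang (2019) asks whether $\mu$ should be required to be admissible. Theorem 2 shows that this requirement alone does not improve the rate.

Resetting to the states in the data does not help either. The proof of Lemma 7 also covers a learner that adaptively queries $n$ first-step transitions, with repeats allowed. In contrast, under realizability and concentrability, repeated sampling makes the horizon dependence linear (Xi and Xie, 2026).

### 5.4 Scope of the Result

The lower bound concerns Assumption 2 as published. If (2) is also imposed under every admissible distribution, the original fixed-point proof applies, and Proposition 4(a) restores the $H^2$ rate for admissible $\mu$. That strengthening therefore changes the minimax rate.

Our instances have many actions, and their data do not visit the states where decisions matter. Assumption 1 permits this, and Proposition 4(b) shows that concentrability must fail in any such example with admissible $\mu$. We leave open the rate under Assumption 2 and concentrability when $\mu$ is not a mixture of admissible distributions. We have not optimized the constants or the condition $N\ge H^8$.

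## References

Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.

Ernst, D., Geurts, P., and Wehenkel, L. (2005). Tree-based batch mode reinforcement learning. *JMLR*.

Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Jiang, N. (2019). On value functions and the agent-environment boundary. arXiv:1905.13341.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Kutay, E., Eryilmaz, A., and Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Lesner, B. and Scherrer, B. (2013). Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610.

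Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.

Singh, S., Jaakkola, T., and Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.

## A Proof of Theorem 2

Since $\gamma^{2J}\ge1-2J/H\ge1/2$, each increment $H(\gamma^{-k}-\gamma^{-(k-1)})=\gamma^{-k}$ with $1\le k\le2J$ lies in $[1,2]$. For arguments in $\{0,\dots,2J\}$, we therefore have
$$(k-l)_+\le\psi(k,l)\le2(k-l)_+\le H,\qquad \psi(k,l)\le\psi(k,k')+\psi(k',l).\tag{4}$$
We also have
$$\gamma\,\psi(k,\min\{l+1,2J\})=\psi((k-1)_+,l).\tag{5}$$
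Both sides of (5) vanish if $k=0$ or $l=2J$. In all other cases it follows directly from the definition.

### Proof of Lemma 5

Let $e=c^\sigma$. Then $k_g(e)=(k_{g+1}(c)-1)_+$ for every good $g$, so (5) gives
$$\gamma\psi(k_{g+1}(c),\ell'_{g+1})=\psi(k_g(e),\tilde\ell_g).$$
The inactive goods cancel, leaving $\Gamma_c=A_1+A_2$, where
$$A_1=\sum_{g\in G_j}\big[\psi(k_g(e),k_g(a))+\psi(k_g(a),\ell_g)-\psi(k_g(e),\ell_g)\big],$$
$$A_2=\theta_{p_e}(b)-\theta_{p_a}(b)+\gamma h(p_a)/H-\gamma\theta_{p_c}(p_a).$$

By (4), each summand of $A_1$ is nonnegative and is at most
$$\psi(k_g(e),k_g(a))+\psi(k_g(a),k_g(e))\le2|k_g(e)-k_g(a)|.$$
At most three goods contribute, so $A_1\le3H$. If $a\equiv c^\tau$, we may replace $a$ by $c^\tau$. This action has the same phase as $e$ and a position within distance 2 of $p_e$, so $A_1\le8$.

Each term of $A_2$ has absolute value at most $1/2$, so $A_2\le2$. If $p_a=p_e$, then $A_2=0$. Otherwise $\theta_{p_c}(p_a)=-h(p_c)/H$, and the bounds $-h(p)\le H\theta_p(b)\le h(p^\sigma)$ give
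$$HA_2\ge[\gamma h(p_a)-h(p_a^\sigma)]+[\gamma h(p_c)-h(p_c^\sigma)].$$
Each bracket is zero at tip $\sigma$ and equals $1-h/H\ge1/2$ elsewhere. Since $p_a\ne p_c^\sigma$, the two positions are not both tip $\sigma$. Hence $A_2\ge\lambda$.

It remains to consider $p_a=p_e$. If $a\equiv e$, then $A_1=0$. If not, then $j=1$, $h(p_e)\ge1$ and $i_a\ne i_e$. Since $\ell_{i_e}\ge1$, the good $i_e$ contributes
$$\psi(h(p_e),0)-\psi(h(p_e),\ell_{i_e})\ge\psi(1,0)\ge1\ge\lambda.\qquad∎$$

### Proof of Lemma 6

**Size and ranges.** We have $|\mathcal F|\le KL(KJ+1)\le K\cdot3H\cdot KH/3\le N$. Also $|\rho_j|\le2H+1$, so the rewards lie in $[-1,1]$.

Since $\alpha\le25/(3H)$, we have $\beta<1$ and $\alpha(J+H+1)\le11$. At the first two steps it follows that $|f|\le(11+H/2)/\gamma\le H$. At later states, Lemma 5 and (3) give
$$\big|f_{c,\tau}/\eta-2\xi_1U_{c^\tau}+2\xi_2\Gamma_c\big|\le20.\tag{6}$$
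Indeed, the left side equals $2\xi_2\Gamma_c\le20$ when $a\equiv c^\tau$, and it is at most $\lambda$ otherwise. As $|U_c|\le2H+1/2$, we obtain $|f|\le\eta(10H+25)\le H$.

All functions are constant in the action at time 1, so $\mu$ is the admissible distribution at that time.

**Assumption 2.** Let $f=f_{c,\tau}$, $e=c^\tau$ and $\mathcal Bf=f_{e,\sigma}$. At time 1,
$$\mathbb E[r+\gamma V_f(s')\mid X]=\alpha\phi_e(X)+H\beta x''_\sigma/2=\mathcal Bf(X,a).$$
This proves (1) at time 1. It also proves (2), by the bias-variance decomposition.

At time 2, both sides of (1) are zero. The left side vanishes because $\omega$ and all coordinates of $X$ have mean zero. The right side vanishes because $V_f=2\eta\xi_1U_e(w)$ at later states and $U_e(w_0)=0$.

Now fix a time $t\ge3$. Since $\lambda>0$, the maximizers of $f_{c',\tau'}(s,\cdot)$ are exactly the actions equivalent to $(c')^{\tau'}$, and the maximum is a function of $(w,\xi_1)$. The action of any policy in $\Pi$ is therefore a function of $(j,w,\xi_1)$.

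Under any admissible $\nu$ at time $t$, it follows that $\xi_2$ is independent of $(w,a)$. Also, $\xi_1$ is independent of $w$. By Lemma 5,
$$\mathbf 1[a\not\equiv e^\sigma]\big(\lambda+(\Gamma_e-\lambda)_+\big)=\Gamma_e.$$
Taking expectations in (3) now gives
$$\mathbb E_\nu[\mathcal Bf]=\eta\,\mathbb E_\nu[U_{e^\sigma}(w)-\Gamma_e(j,w,a)]=\eta\,\mathbb E_\nu[\rho_j(w,a)+\gamma U_e(w')]=\mathbb E_\nu[r+\gamma V_f(s')].$$

**Assumption 1.** Let $f=f_{c,\tau}$ and $f'=f_{c',\tau'}$ have different indices. Write $\operatorname{dist}$ for the tree distance, and put
$$d(c,c')=\operatorname{dist}(p_c,p_{c'})+H\mathbf 1[i_c\ne i_{c'}],\qquad \Delta=d(c,c')+\mathbf 1[\tau\ne\tau']\ge1.$$
The coordinates of $X$ are orthonormal. Hence
$$\|f-f'\|_\mu^2\ge\alpha^2\Big(\tfrac12\operatorname{dist}(p_c,p_{c'})^2+2H^2\mathbf 1[i_c\ne i_{c'}]+2\cdot\mathbf 1[\tau\ne\tau']\Big)\ge\frac{\alpha^2\Delta^2}3,\tag{7}$$
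where the last step is Cauchy–Schwarz. Orthonormality also gives $\mathbb E(\phi_c-\phi_{c'})^2\le2d(c,c')^2$.

Moving each of $c,c'$ one step toward any tip increases $d$ by at most 2, so the resulting distance is at most $3\Delta$. At time 2, therefore,
$$\|f-f'\|_\nu^2\le18\alpha^2\Delta^2/\gamma^2\le57\|f-f'\|_\mu^2\le C\|f-f'\|_\mu^2.$$

For later times, note that $|U_c-U_{c'}|\le5d(c,c')$ for any two actions. For distinct actions with equal phases, (4) bounds the difference by $4\operatorname{dist}(p_c,p_{c'})+1$. For different phases, the difference is at most $2H+1$.

Consequently $|\Gamma_c-\Gamma_{c'}|\le15\Delta+5\Delta$, and (6) gives
$$|f-f'|\le\eta(30\Delta+40\Delta+40)\le110\eta\Delta.$$
By the choice of $\alpha$ and (7), $(110\eta\Delta)^2\le C\alpha^2\Delta^2/3\le C\|f-f'\|_\mu^2$.

**The optimal value.** Let $Z_t\ge0$ be the shortfall at time $t$. Put $h_t=h(p_{a_t})$ for $t\ge3$, and $h_2=0$. The last two terms of $\rho_j$ at time $t$ sum to at most $(h_{t-1}-\gamma h_t)/H$, and the discounted sum of these bounds telescopes to zero. Every policy thus satisfies
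$$v^\pi\le-\eta\sum_{t\ge3}\gamma^{t-1}\mathbb E[Z_t]\le0.\tag{8}$$
If $p_c$ is tip $\sigma$, the greedy policy of $f_{c,\sigma}$ chooses that position at every time $t\ge3$ and receives zero reward throughout. ∎

### Proof of Lemma 7

For $z\in[m]$ and $j\in\{0,1\}$, let $\bar\pi^z_j$ be the average of $\pi^z(\cdot\mid s)$ over the masked states at stage $j$. In this average, $u$ and the displayed element of $\mathcal W$ are independent and uniform. At stage 1 the displayed index is the true $\sigma$. Define
$$\Lambda=\{\tau:\bar\pi^z_0(p_a\text{ lies on leg }\tau)>\tfrac12\text{ for some }z\},$$
$$\Phi=\{i:\bar\pi^z_1(i_a=i)>\tfrac12\text{ for some }z\}.$$
Each set has at most $m$ elements. The set $\Lambda$ depends only on the learner's output.

**The list $\Lambda$ is likely to miss $\sigma$.** We use Fano's method. Let $P$ be the joint law of $\sigma$, the data and the output. Let $Q$ be the corresponding law when every $\omega$ is a fair sign.

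A sign with mean $\pm\beta$ has chi-squared divergence $\beta^2$ from a fair sign, so its KL divergence is at most $\beta^2$. The chain rule gives
$$\mathrm{KL}(P\|Q)\le n\beta^2\le\frac{\log N}{25},$$
even if the first-step states are chosen adaptively.

Under $Q$ the output is independent of $\sigma$, so $Q(\sigma\in\Lambda)\le m/K$. Since $N\ge H^8\ge2^{48}$,
$$K/m\ge\sqrt N/(2H^2)\ge N^{1/4}/2\ge N^{1/5}.$$
For any event $E$, data processing gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Hence
$$P(\sigma\in\Lambda)\le\frac15+\frac5{48}<\frac12.$$

**The mask is likely to hide $w$.** The law of the data does not involve $\kappa$, so $\kappa$ remains uniform given $\sigma$ and the output. Fix $z$, $w$, a stage $j$, and a set $E$ of actions. Given that the state is masked, the probability that $\pi^z$ chooses an action in $E$ is
$$\frac1{n_0}\sum_{u=1}^{n_0}\pi^z\big(E\mid\text{the masked stage-}j\text{ state displaying }u\text{ and }w+\kappa(u)\big).$$
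As a function of $\kappa$, this is an average of independent variables in $[0,1]$, with mean $\bar\pi^z_j(E)$. By Hoeffding's inequality it exceeds its mean by more than $1/4$ with probability at most $e^{-n_0/8}$.

Apply this at stage 0 to the set of actions on leg $\sigma$, and at stage 1 to the set of actions with each given phase. Take a union bound over these $L+1$ sets and all $z,w$. By the choice of $n_0$, the total failure probability is at most $1/4$.

With probability at least $1/4$, none of these bounds fails and $\sigma\notin\Lambda$. On this event, a masked stage-0 state produces a position off leg $\sigma$ with probability at least $1/4$, and every such position has $h\ge J$. Likewise, a masked stage-1 state produces a phase different from any given $i\notin\Phi$ with probability at least $1/4$. A state is masked with probability $1/4$, which proves (U0) and (U1). ∎

### Proof of Lemma 8

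The variables $(\xi_1,\xi_2,u)$ are fresh at each step. Thus (U0) and (U1) hold conditionally on $z_t$ and the entire history before $s_t$. Odd times $t\ge3$ have stage 0, and even times $t\ge4$ have stage 1.

Write $i_t=i_{a_t}$. For even $t\ge6$, say that the policy *slips* at $t$ if $i_t\ne i_{t-2}+2$.

**Each slip is costly.** At time $t-2$ all goods are active, so every phase good other than $i_{t-2}$ is reset to zero. Phase goods are inactive at time $t-1$. If the policy slips at $t$, good $i_t$ therefore has stock 2 at that time, and (4) gives $Z_t\ge(h_t-2)_+$.

At time $t+1$ the stock of good $*$ is at most $h_t+1$. By (U0), we have $Z_{t+1}\ge(J-h_t-1)_+$ with conditional probability at least $1/16$. Since $(h_t-2)_++(J-h_t-1)_+\ge J-3$,
$$\mathbb E[Z_t+Z_{t+1}]\ge\frac{J-3}{16}\Pr[\text{slip at }t].\tag{9}$$

**Slips are frequent.** Let $I$ be a set of $m+1$ consecutive even times, all at least 6. If there is no slip in $I$, the phases $i_{t-2}+2$ for $t\in I$ are distinct, because $2m<L$. At least one of them lies outside $\Phi$. On every trajectory, therefore,
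$$1\le\sum_{t\in I}\big(\mathbf 1[\text{slip at }t]+\mathbf 1[i_{t-2}+2\notin\Phi]\big).$$
By (U1), $\Pr[i_{t-2}+2\notin\Phi]\le16\Pr[\text{slip at }t]$. Taking expectations yields
$$\sum_{t\in I}\Pr[\text{slip at }t]\ge\frac1{17}.\tag{10}$$

**Summing over time.** Split the times $t\ge6$ into consecutive blocks of length $2m+2$. By (9) and (10), each block has expected total shortfall at least $(J-3)/272$. The discount weight in block $q\ge1$ is at least $\gamma^{4+q(2m+2)}$, and
$$\sum_{q\ge1}\gamma^{4+q(2m+2)}=\frac{\gamma^{2m+6}}{1-\gamma^{2m+2}}\ge\frac19\cdot\frac H{4m}.$$
Here we used $\gamma^{2H+6}\ge(63/64)^{134}>1/9$ and $1-\gamma^{2m+2}\le4m/H$.

Finally, $J-3\ge3H/16$. By (8), the value is at most
$$-\eta\cdot\frac{3H}{16\cdot272}\cdot\frac H{36m}=-\frac{\eta H^2}{52224\,m}.\qquad∎$$

### Completing the Proof

Lemma 6 gives the first claim of Theorem 2 and shows that every loss is nonnegative. Apply Lemmas 7 and 8, and halve the loss to leave the signed convention. The expected loss, averaged over $(\sigma,\kappa)$, is then at least
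$$\frac12\cdot\frac14\cdot\frac{\eta H^2}{60000\,m}\ge10^{-9}\,\frac Hm\min\Big\{1,\ H^2\sqrt{\frac{C\log N}n}\Big\}.$$
Some member of the family has at least this expected loss. ∎

## B Proofs of the Upper Bounds

### Proof of Theorem 1

Let $\zeta$ range over the state marginals of admissible distributions. For $\pi\in\Pi$, the distribution $\zeta\times\pi$ is admissible. Let $R(\zeta,\pi)$ be its expected reward and $\zeta^\pi$ its next-state distribution.

Let $W^\circ(\zeta)$ be the supremum of the values of sequences from $\Pi$ started at $\zeta$, and let $W_j(\zeta)=\mathbb E_\zeta[V_{f_j}]$. Then
$$W^\circ(\zeta)=\max_{\pi\in\Pi}\big[R(\zeta,\pi)+\gamma W^\circ(\zeta^\pi)\big],\qquad W_j(\zeta)=\max_{\pi\in\Pi}\mathbb E_{\zeta\times\pi}[f_j],$$
and $\pi_{f_j}$ attains the second maximum. Put $\delta=\sqrt{C\epsilon}$. By (1), Jensen's inequality and Assumption 1,
$$\big|\mathbb E_{\zeta\times\pi}[f_j]-R(\zeta,\pi)-\gamma W_{j-1}(\zeta^\pi)\big|\le\|f_j-\mathcal Bf_{j-1}\|_{\zeta\times\pi}\le\delta.\tag{11}$$
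By induction, $|W_j-W^\circ|\le e_j$, where $e_0=H$ and $e_j=\delta+\gamma e_{j-1}$.

Run one period of $\hat\pi$ from $\zeta$. Let $R_m$ be its expected discounted reward and $\zeta'$ its final state distribution. Applying (11) $m$ times gives
$$W_k(\zeta)\le R_m+\gamma^mW_{k-m}(\zeta')+\delta\sum_{t=0}^{m-1}\gamma^t.$$
Since $\gamma^me_{k-m}+\delta\sum_{t=0}^{m-1}\gamma^t=e_k$, we obtain
$$W^\circ(\zeta)\le R_m+\gamma^mW^\circ(\zeta')+2e_k.$$
Iterate this from $d_0$ and use $e_k\le H(\delta+\gamma^k)$. ∎

### Proof of Corollary 3

The lower bound follows from Theorem 2. Since $\varepsilon<c_0/m$, an expected loss of at most $\varepsilon H$ requires $c_0H^2\sqrt{C\log N/n}\le m\varepsilon$.

For the upper bound, let $y=r+\gamma V_f(s')\in[0,H]$ and
$$Y_{f',f}=(f'(s,a)-y)^2-(\mathcal Bf(s,a)-y)^2.$$
By (2), $\mathbb EY=\|f'-\mathcal Bf\|_\mu^2$. Also $|Y|\le H^2$ and $\mathbb EY^2\le4H^2\mathbb EY$. Write $\hat Y$ for the empirical mean, and define
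$$\iota=\max_{f,f'}\Big(|\hat Y_{f',f}-\mathbb EY_{f',f}|-\tfrac12\mathbb EY_{f',f}\Big)\ge0.$$
Bernstein's inequality and a union bound give $\Pr[\iota>x]\le2N^2e^{-nx/(18H^2)}$. Hence $\mathbb E\iota=O(H^2\log N/n)$. By the definition of $\iota$,
$$\hat Y_{f',f}\ge\tfrac12\|f'-\mathcal Bf\|_\mu^2-\iota\qquad\text{for all }f,f'\in\mathcal F.\tag{12}$$

The FQI iterates have $\hat Y_{f_j,f_{j-1}}\le0$, so Theorem 1 applies with $\epsilon=2\iota$. For $m\le H$ we have $1-\gamma^m\ge m/(2H)$. Taking $k$ large and using Jensen's inequality, the expected loss is $O\big((H^3/m)\sqrt{C\log N/n}\big)$. ∎

### Proof of Proposition 4

For a cyclic sequence $g_1,\dots,g_l$ in $\mathcal F$, with $l\le N$ and $g_0=g_l$, define its *score* as
$$\max_j\Big[\mathcal L_D(g_j;g_{j-1})-\min_{g\in\mathcal F}\mathcal L_D(g;g_{j-1})\Big].$$
By (12), a sequence with $\|g_j-\mathcal Bg_{j-1}\|_\mu=0$ for all $j$ has score at most $\iota$. Also by (12), any sequence with score at most $\iota$ has $\|g_j-\mathcal Bg_{j-1}\|_\mu^2\le4\iota$ for all $j$.

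Extend such a sequence periodically, and apply Theorem 1 with $m=k$ tending to infinity through multiples of $l$. The policy that runs backward through its greedy policies has loss at most $4H\sqrt{C\iota}$.

**(a)** Minimize the score over sequences of length one. This is the minimax algorithm. The minimum is at most $\iota$, and the resulting policy is stationary, so the bound follows. Under completeness we may take $\mathcal B=\mathcal T$. Its fixed point $Q^\star$ belongs to $\mathcal F$, because $\mathcal F$ is finite and $\mathcal T^kf\to Q^\star$.

**(b)** As a map on a finite set, $\mathcal B$ has a cycle. Following the proof of Theorem 1 around this cycle with $\delta=0$ gives $\mathbb E_\zeta[V_f]=W^\circ(\zeta)$ for every $f$ on it. By (1),
$$\mathbb E_{\zeta\times\pi}[f]=R(\zeta,\pi)+\gamma W^\circ(\zeta^\pi)$$
is then the same for all $f$ on the cycle. For any two such functions,
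$$\mathbb E_{\zeta\times\pi_f}[f']=\mathbb E_{\zeta\times\pi_f}[f]=W^\circ(\zeta)=\mathbb E_\zeta[V_{f'}].$$
Thus $\pi_f(s)$ maximizes $f'(s,\cdot)$ for $\zeta$-almost every $s$, and the same holds with $f$ and $f'$ exchanged. The fixed tie-breaking order forces $\pi_f=\pi_{f'}$ almost surely under every $\zeta$, and hence under $\mu$.

The learner minimizes the score over sequences whose greedy policies agree at all sampled states $s$, and outputs $\pi_{g_1}$. The cycle of $\mathcal B$ is eligible, so the selected sequence has score at most $\iota$.

Let $p$ be the largest $\mu$-probability of disagreement between two greedy policies that agree on the sample. A union bound gives $\Pr[p>x]\le N^2e^{-nx}$, so $\mathbb Ep=O(\log N/n)$.

Couple $\pi_{g_1}$ with the periodic policy until their actions first differ. By concentrability, this happens at any given time with probability at most $Cp$, so their values differ by at most $H^2Cp$. The expected loss is therefore
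$$O\big(H^2\sqrt{C\log N/n}+H^2C\log N/n\big).$$
The first term dominates when $n\ge C\log N$. For smaller $n$ the claim is trivial, since the loss is at most $H$. ∎
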